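# The Price of Oracle Efficiency in Best-Arm Search with Combinatorial Actions is Θ(log log d)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner looks for the best of $d$ arms by sampling feasible sets of arms, which it knows only through a linear optimization oracle. We ask whether, at a fixed confidence level, it can come within a constant factor of the optimal sample complexity of every action set. The answer is no. Even with $2^{d^{1/20}}$ oracle calls, every strategy loses a factor $\Omega(\log\log d)$ on some action set. This holds for PAC best-arm identification and for the classical search problem, in which one arm deviates from a known baseline. For search we give a matching algorithm: it makes polynomially many oracle calls and is within a factor $O(\log\log d)$ of optimal on every action set.

## 1 Introduction

Finding an $\varepsilon$-optimal arm among $d$ arms with constant confidence takes $\Theta(d/\varepsilon^2)$ pulls (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). Uniform sampling needs a further factor $\ln d$, which adaptivity removes.

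In many applications one experiment measures several arms, such as all the links on a path. The feasible experiments form an *action set* $\mathcal A\subseteq 2^{[d]}$. If $\rho$ is its fractional covering number, standard arguments place the sample complexity between $(\rho+\ln d)/\varepsilon^2$ and $\rho\ln d/\varepsilon^2$, up to constants. Both ends occur. For disjoint groups of sizes $m_1,m_2,\dots$, Chen et al. (2023) obtain the rate $\sum_k\ln(m_k+1)/\varepsilon^2$ with an efficient algorithm.

Overlapping action sets are often exponentially large, so one accesses them through a linear optimization oracle. When the error probability tends to zero, this restriction costs nothing (Jourdan et al., 2021). That limit hides the factor $\ln d$, however, and leaves the following question open.

*At fixed confidence, is there an oracle-efficient strategy whose sample complexity is within a constant factor of the optimum for every action set? If not, what is the best possible factor?*

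**Contributions.**

1. We answer the first question negatively, for both PAC identification and search. Every strategy making at most $2^{d^{1/20}}$ oracle calls loses a factor $\Omega(\ln\ln d)$ (Theorem 3). The proof needs no complexity assumption. It also shows that no formula computable with that many calls gives the sample complexity up to constants.
2. We prove a sample complexity lower bound for every action set (Theorem 1).
3. We give an oracle-efficient search algorithm within a factor $O(\ln\ln d)$ of that bound (Theorem 2). Hence the best possible factor for search is $\Theta(\ln\ln d)$.

For PAC identification we prove the lower bound on the factor, but not a matching upper bound.

### 1.1 Related Work

The search problem goes back at least to Posner (1963). Cohen and Zhao (2015) allow a fixed number of simultaneous probes and obtain optimality for vanishing error probability. Distilled sensing (Haupt et al., 2011) saves logarithmic factors by sampling a shrinking list of suspects, as we do.

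At constant confidence, the closest result is that of Chen et al. (2023) on disjoint groups. Overlapping observation sets also arise with feedback graphs, where bounds based on domination numbers leave logarithmic gaps (Alon et al., 2015; Chen et al., 2021). These works take the observation structure as explicit input.

Katz-Samuels et al. (2020) give oracle-efficient pure exploration algorithms, up to logarithmic factors, for combinatorial *answers*. Du et al. (2021) ask for lower bounds specific to efficient algorithms in related feedback models.

We use several known ideas.

- Our list cost is a covering analogue of the contention resolution schemes of Chekuri et al. (2014).
- We compute it by playing a no-regret learner against best responses (Freund and Schapire, 1999), a method used for pure exploration by Degenne et al. (2019).
- Like Jourdan et al. (2021), we optimize over the polytope of arm marginals and play from a sparse decomposition.
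- Doubling the effort on surviving items gives a $\log\log$ factor in stochastic scheduling (Crutchfield et al., 2008).
- Truncated changes of measure on sample tapes appear in Simchowitz et al. (2017).
- Hiding a random set from an oracle is a standard method in submodular optimization (Svitkina and Fleischer, 2011).

## 2 Preliminaries

We define the two problems and then bound their sample complexity from below. Throughout, $d\ge 2^{17}$ and $\varepsilon\in(0,1]$. The letters $c$ and $C$ denote positive universal constants. For $y\in\mathbb R^d$ we write $y(A)=\sum_{a\in A}y_a$.

### 2.1 Problem Formulation

The action set $\mathcal A$ contains all singletons and is closed under taking subsets. The latter is harmless because observations can be discarded. In round $t$ the learner plays $A_t\in\mathcal A$ and receives an independent $\mathcal N(\mu_a,1)$ sample for each $a\in A_t$. It stops after $\tau$ rounds and outputs an arm $\hat a$.

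- In **PAC identification**, $\mu\in\mathbb R^d$ is arbitrary and the goal is $\mu_{\hat a}>\max_a\mu_a-\varepsilon$.
- In **search**, one unknown arm $a^*$ has mean $\varepsilon$, all others have mean $0$, and the goal is $\hat a=a^*$.

**Policies.** A strategy, possibly randomized, is *correct* if it succeeds with probability at least $0.9$ on every instance. Let $T_{\rm pac}(\mathcal A,\varepsilon)$ and $T_{\rm search}(\mathcal A,\varepsilon)$ be the infimum of the worst-case $\mathbb E[\tau]$ over correct strategies that know $\mathcal A$ and have unlimited computation. Clearly $T_{\rm search}\le T_{\rm pac}$.

An *oracle* for $\mathcal A$ is any map sending $y\in\mathbb R^d$ to a maximizer of $y(A)$ over $\mathcal A$. An *oracle strategy* receives only $d$, $\varepsilon$ and an oracle. For every action set and every oracle for it, the strategy must play feasible actions and be correct. One call with $y=\mathbf 1_A$ decides whether $A$ is feasible.

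### 2.2 Sample Complexity Lower Bound

Let $\mathcal P=\operatorname{conv}\{\mathbf 1_A:A\in\mathcal A\}$. By linear programming duality,
$$\rho:=\min\{K:\mathbf 1\in K\mathcal P\}=\max\{y([d]):y\ge0,\ y(A)\le1\ \forall A\in\mathcal A\}\in[1,d].$$

We also need the cost of covering most of a random list of arms. For a budget $K$, a distribution $p$ on $[d]$ and a list $S\subseteq[d]$, define the least uncovered mass
$$\psi_K(p,S)=\min_{x\in K\mathcal P\cap[0,1]^d}\ \sum_{a\in S}p_a(1-x_a).\tag{1}$$
Let $\mathcal R$ be the set of powers of two $r$ with $16\le r<\log_2d$. At *level* $r$, put $q=2^{-r}$ and $s=q^3$, and let $S$ contain each arm independently with probability $s$. The *list cost* is
$$\kappa_r=\inf\Big\{K\ge0:\ \max_p\mathbb E\,\psi_K(p,S)\le qs\Big\}.$$
Informally, it is the budget at which any given arm, once listed, is left uncovered with probability at most $q$.

**Theorem 1.** *For every action set,*
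$$T_{\rm search}(\mathcal A,\varepsilon)\ \ge\ \frac{c}{\varepsilon^2}\Big(\ln d+\rho+\max_{r\in\mathcal R}r\kappa_r\Big).$$

The proof is in Appendix B.

## 3 Algorithms

The algorithm first learns how to cover a random list at each level, using the oracle but no samples. It then passes a list through the levels.

### 3.1 Game Approach

Let $x_K(p,S)$ be a vertex minimizer of (1), chosen by a fixed rule. We view it as the best response to a player who chooses $p$ in order to expose poorly covered arms.

**Calibration at level $r$.** Set $\gamma=qs/4$ and $H=\lceil8\ln d/\gamma^2\rceil$. For $K=1,2,4,\dots$, do the following.

1. For $t=1,\dots,H$, let $p_{t,a}\propto\prod_{i<t}(1+\gamma g_{i,a})$. Draw a fresh level-$r$ list $S_t$ and set
$$g_{t,a}=\mathbf 1\{a\in S_t\}\big(1-x_K(p_t,S_t)_a\big).$$
2. If $\frac1H\sum_tg_{t,a}\le2qs$ for every $a$, return $K_r=K$ and $(p_1,\dots,p_H)$.

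Any $K\ge\rho$ gives $g_t=0$, so calibration always ends with $K_r\le2d$.

### 3.2 The ListSearch Algorithm

Calibrate every level in $\mathcal R$. Then run one phase for each $r\in\{8\}\cup\mathcal R$, in increasing order.

1. **Allocation.** If $r=8$, set $K=\lceil\rho\rceil$ and $x=\mathbf 1$. Otherwise set $K=K_r$, draw $p$ uniformly from the calibrated sequence of level $r$, and set $x=x_K(p,S)$ for the current list $S$.
2. **Sampling.** Write $x/K\in\mathcal P$ as the marginal vector of a distribution on actions. Play $K\lceil100r/\varepsilon^2\rceil$ independent draws from it.
3. **Scores.** An arm observed $N\ge1$ times in this phase gets as its score the sum of these observations divided by $\sqrt N$. Every other arm gets an independent artificial $\mathcal N(0,1)$ score.
4. **New list.** Replace $S$ by the set of arms whose score exceeds the upper $2^{-6r}$-quantile of $\mathcal N(0,1)$.

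Output any arm of the last list, or an arbitrary arm if it is empty.

The artificial scores matter. They give the new list exactly the law for which the next level was calibrated, apart from $a^*$.

## 4 Sample Complexity Upper Bound

**Theorem 2.** *ListSearch is an oracle strategy for search and makes $\operatorname{poly}(d)$ oracle calls. On every search instance,*
$$\mathbb E[\tau]\le\frac C{\varepsilon^2}\Big(\ln d+\rho+\sum_{r\in\mathcal R}r\kappa_r\Big)=O(\ln\ln d)\cdot T_{\rm search}(\mathcal A,\varepsilon).$$

**Proof Scheme.** With high probability, calibration returns $K_r\le2\kappa_r+1$ and a rule that covers each listed arm except with probability $O(2^{-r})$. A covered $a^*$ receives enough samples to enter the next list. These failure probabilities are summable, and there are $O(\ln\ln d)$ phases. Appendix C gives the details.

## 5 Lower Bound for Oracle Strategies

Theorem 1 involves a maximum over levels and Theorem 2 a sum. The next result shows that a loss of this size is unavoidable.

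**Theorem 3.** *Let $d$ be sufficiently large, let $\varepsilon\in(0,1]$, and put $Q=2^{d^{1/20}}$.*

*(a) For every oracle strategy for search making at most $Q$ calls, there are an action set $\mathcal A$, an oracle for it and a search instance on which*
$$\mathbb E[\tau]\ \ge\ c\ln\ln d\cdot T_{\rm pac}(\mathcal A,\varepsilon)\ \ge\ c\ln\ln d\cdot T_{\rm search}(\mathcal A,\varepsilon).$$
*In particular, this applies to every oracle strategy for PAC identification making at most $Q$ calls.*

*(b) Suppose a procedure makes at most $Q$ calls and, for every action set and oracle, outputs $L$ such that $T_{\rm pac}\in[L,RL]$ with probability at least $2/3$. Then $R\ge c\ln\ln d$. The same holds for $T_{\rm search}$.*

**Proof Scheme.** We build an action set $\mathcal A_0$ in which the target must pass through $m=\Theta(\ln\ln d)$ stages. Each stage is served by its own resource, and the resources operate in parallel. However, they group the arms in unrelated ways, which forces the stages to be completed essentially one after another.

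We then color the arms and add actions that move a single color through a stage $m$ times faster. Since there are $4m$ colors, no stage gains throughput. But the colors can now follow one another through the stages as on an assembly line, which saves a factor of order $m$.

For a random coloring and any fixed linear objective, the added actions almost never beat the best old action. The oracle therefore need not reveal them. The proof is in Appendix D.

## 6 Conclusion

At fixed confidence, access through a linear oracle costs a factor $\Theta(\ln\ln d)$ for search, and at least that much for PAC identification.

Two questions remain. ListSearch uses the exact law of the baseline arms, so the exact factor for PAC identification is not determined here. Also, Theorem 3 concerns oracle access, and we do not know whether a similar obstruction holds when the actions are listed explicitly.

## Appendix A. Notation

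Give each arm $a$ a tape $X_{a,1},X_{a,2},\dots$ of independent samples, which the strategy reads in order. Let $\mathbb P_a$ be the law when $a^*=a$, and let $\mathbb P_0$ be the law when all means are zero. Let $N_a$ be the total number of observations of arm $a$.

An event is *$(a,b)$-determined* if it depends only on the strategy's random seed, the other tapes, and the first $b$ entries of tape $a$. This includes any event that, whenever it occurs, is certified by the run before entry $b+1$ of tape $a$ is read. Put
$$Z_a^{(b)}=\exp\Big(\varepsilon\sum_{i\le b}X_{a,i}-b\varepsilon^2/2\Big).$$
For every $(a,b)$-determined event $F$,
$$\mathbb P_a(F)=\mathbb E_0[Z_a^{(b)}\mathbf 1_F],\qquad \mathbb E_0Z_a^{(b)}=1,\qquad \mathbb E_aZ_a^{(b)}=\mathbb E_0\big[(Z_a^{(b)})^2\big]=e^{b\varepsilon^2}.\tag{2}$$

Call $n>0$ *insufficient* if every strategy using at most $n$ rounds succeeds with probability at most $1/2$ on some search instance. In that case $T_{\rm search}\ge n/4$. Otherwise, Markov's inequality would let us truncate a correct strategy at $n$ rounds and keep success probability at least $0.65$.

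## Appendix B. Proof of Theorem 1

For an integer $r\ge8$, set
$$q=2^{-r},\qquad b=\lfloor r/(4\varepsilon^2)\rfloor\ge r/(8\varepsilon^2),\qquad \bar Z_a=Z_a^{(b)}\mathbf 1\{Z_a^{(b)}\le1/q\}.$$
Fix a strategy using at most $n$ rounds, and let $E_a=\{N_a>b\}\cup\{\hat a=a\}$.

**Lemma 4.** *If the event $G_a$ depends only on tapes other than $a$, then*
$$\mathbb P_a(\hat a=a)\le\sqrt q+\mathbb P_0(G_a^c)+\mathbb E_0[\bar Z_a\mathbf 1_{G_a}\mathbf 1_{E_a}].$$
*Moreover, on every run and for every $y\ge0$,*
$$\sum_ay_a\mathbf 1_{E_a}\le(n/b+1)\max_{A\in\mathcal A}y(A).\tag{3}$$

*Proof.* By (2) and Markov's inequality, $\mathbb P_a(Z_a^{(b)}>1/q)\le qe^{r/4}\le\sqrt q$. Also $\mathbb P_a(G_a^c)=\mathbb P_0(G_a^c)$. The event $E_a\cap G_a\cap\{Z_a^{(b)}\le1/q\}$ is $(a,b)$-determined, so (2) gives the first claim.

For the second, use $\mathbf 1_{E_a}\le N_a/b+\mathbf 1\{\hat a=a\}$, the identity $\sum_ay_aN_a=\sum_ty(A_t)$, and $\{\hat a\}\in\mathcal A$. ∎

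We treat the three terms of Theorem 1 in turn.

**The term $\ln d$.** Take $r=\lfloor\frac12\log_2d\rfloor$, $n=b$, and let $G_a$ be the sure event. Then $E_a=\{\hat a=a\}$. Averaged over uniform $a$, the success probability is at most $1/16+2^r/d<1/2$. Thus $b$ is insufficient.

**The term $\rho$.** If $\rho<2000$, the previous bound suffices. Otherwise take $r=8$, $n=b\rho/2000$, and an optimal dual vector $y$ in the definition of $\rho$. Under the prior $y/\rho$, Lemma 4 bounds the success probability by
$$\frac1{16}+\frac{256(n/b+1)}\rho<\frac12 .$$

**The term $r\kappa_r$.** Fix $r\in\mathcal R$ and put $s=q^3$. If $\kappa_r<40$, the first bound again suffices. Otherwise let $K=\kappa_r/2$. By the definition of $\kappa_r$, some distribution $p$ satisfies $\mathbb E\psi_K(p,S)>qs$.

*Step 1: a prior from duality.* Since $\mathcal P$ is closed downward in $\mathbb R_+^d$, the minimax theorem gives
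$$\psi_K(p,S)=\min_{x\in K\mathcal P}\ \max_{0\le y\le p\mathbf 1_S}\langle y,\mathbf 1-x\rangle=\max_{0\le y\le p\mathbf 1_S}\Big(y([d])-K\max_{A\in\mathcal A}y(A)\Big).$$
Let $y^S$ be a maximizer, and write $\lambda(S)=\max_Ay^S(A)$ and $\theta_a=\mathbb E\,y_a^S$. Define
$$\mathcal G=\{a:\theta_a>qsp_a\},\qquad W=\sum_{a\in\mathcal G}\theta_a .$$
Arms outside $\mathcal G$ contribute at most $qs$ to $\sum_a\theta_a$. Hence
$$W>K\,\mathbb E\lambda(S).\tag{4}$$
Our prior gives mass $\theta_a/W$ to each $a\in\mathcal G$.

For $a\in\mathcal G$, let $f_a=s\,y_a^{S\cup\{a\}}$, a function of $S\setminus\{a\}$. Because $y^S$ vanishes outside $S$, we have $\mathbb Ef_a=\theta_a$. Also $0\le f_a\le sp_a<\theta_a/q$. Therefore
$$\operatorname{Var}f_a\le\theta_a^2/q.\tag{5}$$

*Step 2: coupling the list with the tapes.* Work under $\mathbb P_0$, and put $Z_a'=\bar Z_a+1-\mathbb E_0\bar Z_a$. These variables are independent, with mean $1$ and variance at most $1/q$. They satisfy $\bar Z_a\le Z_a'\le1+1/q\le1/s$.

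Given the tapes and the seed, put each arm $a$ in $S$ independently with probability $sZ_a'$. Unconditionally, $S$ is then a level-$r$ list. Let $h_a=\mathbb E[f_a\mid\text{tapes}]$. It depends only on tapes other than $a$, has mean $\theta_a$, and satisfies
$$\mathbb E[y_a^S\mid\text{tapes, seed}]=Z_a'h_a\ge\bar Z_ah_a.\tag{6}$$

*Step 3: concentration of $h_a$.* We use tensorization of maximal correlation (Witsenhausen, 1975), whose proof is short here. Let
$$\chi_i=\frac{\mathbf 1\{i\in S\}-s}{\sqrt{s(1-s)}},\qquad \xi_i=\mathbb E[\chi_i\mid\text{tapes}]=\frac{s(Z_i'-1)}{\sqrt{s(1-s)}} .$$
Expand $f_a=\sum_{I\subseteq[d]\setminus\{a\}}\alpha_I\prod_{i\in I}\chi_i$ in the orthonormal product basis. Then $h_a=\sum_I\alpha_I\prod_{i\in I}\xi_i$. The $\xi_i$ are independent and centered, with variance at most $s/(q(1-s))\le2q^2\le1$. By (5),
$$\operatorname{Var}h_a\le\sum_{I\ne\emptyset}\alpha_I^2(2q^2)^{|I|}\le2q^2\operatorname{Var}f_a\le2q\theta_a^2 .$$
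Chebyshev's inequality shows that $G_a=\{h_a\ge\theta_a/2\}$ has $\mathbb P_0(G_a^c)\le8q$.

*Step 4: conclusion.* Applying (6), (3) and (4) in turn,
$$\sum_{a\in\mathcal G}\frac{\theta_a}W\,\mathbb E_0[\bar Z_a\mathbf 1_{G_a}\mathbf 1_{E_a}]\le\frac2W\,\mathbb E_0\sum_ay_a^S\mathbf 1_{E_a}\le\frac{2(n/b+1)\,\mathbb E\lambda(S)}W\le\frac{2(n/b+1)}K .$$
For $n=bK/20$ this is at most $0.2$, since $K\ge20$. By Lemma 4, the success probability under our prior is at most $\sqrt q+8q+0.2<1/2$. So $b\kappa_r/40$ is insufficient.

The maximum of the three terms is at least a third of their sum, which proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

**Lemma 5.** *With probability at least $1-d^{-10}$, every $r\in\mathcal R$ satisfies $K_r\le2\kappa_r+1$ and*
$$\frac1H\sum_{t=1}^H\mathbb E_S\big[1-x_{K_r}(p_t,S)_a\ \big|\ a\in S\big]\le3q\quad\text{for all }a,\tag{7}$$
*where $S$ is a fresh level-$r$ list.*

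*Proof.* Fix $r$ and $K$, and put $\phi_a(p)=\mathbb E_S[\mathbf 1\{a\in S\}(1-x_K(p,S)_a)]$. Given the past, $g_{t,a}$ has mean $\phi_a(p_t)$, and $\langle p_t,g_t\rangle$ has mean $\mathbb E_S\psi_K(p_t,S)$.

These $d+1$ sequences take values in $[0,1]$. By the Azuma–Hoeffding inequality, the average of each is within $\gamma$ of the average of its conditional means, except with probability $2e^{-2H\gamma^2}\le2d^{-16}$. A union bound over the sequences, the levels and the powers of two $K\le2d$ leaves failure probability at most $d^{-10}$. Assume that no failure occurs.

For gains in $[0,1]$ and $\gamma\le1/2$, multiplicative weights satisfies
$$\sum_t\langle p_t,g_t\rangle\ge(1-\gamma)\sum_tg_{t,a}-\frac{\ln d}\gamma$$
for every $a$ (Arora et al., 2012). If $K>\kappa_r$, it follows that
$$\frac1H\sum_tg_{t,a}\le\frac1H\sum_t\langle p_t,g_t\rangle+2\gamma\le qs+3\gamma\le2qs .$$
Such a $K$ is accepted, so $K_r\le2\kappa_r+1$.

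Conversely, acceptance gives $\frac1H\sum_t\phi_a(p_t)\le2qs+\gamma\le3qs$. Dividing by $s$ yields (7). ∎

**Correctness.** Condition on a calibration satisfying Lemma 5. The actions of a phase are chosen independently of that phase's samples. Given the past and these actions, all scores are independent, and those of arms other than $a^*$ are $\mathcal N(0,1)$.

Consequently, phase $r$ lists each arm other than $a^*$ independently with probability $2^{-6r}=(2^{-2r})^3$, and independently of whether it lists $a^*$. Given that it contains $a^*$, the new list therefore has exactly the conditional law in (7) at level $2r$.

Suppose $a^*$ is listed at the start of phase $r\in\mathcal R$. By (7) and Markov's inequality, $x_{a^*}\ge1/2$ except with probability $6\cdot2^{-r}$. In the first phase $x_{a^*}=1$.

When $x_{a^*}\ge1/2$, the number of observations of $a^*$ in the phase is binomial with mean at least $50r/\varepsilon^2$. By the Chernoff bound, it is at least $25r/\varepsilon^2$ except with probability $e^{-6r}$. The score of $a^*$ then has mean at least $5\sqrt r$. The listing threshold is at most $\sqrt{12r\ln2}<3\sqrt r$, so $a^*$ misses it with probability at most $e^{-2r}$.

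In the last phase $2r\ge\log_2d$, so the last list contains another arm with probability at most $d^{-2}$. The total error probability is at most
$$d^{-10}+d^{-2}+\sum_{r\in\mathcal R}6\cdot2^{-r}+\sum_{r\in\{8\}\cup\mathcal R}\big(e^{-6r}+e^{-2r}\big)<0.1 .$$

**Number of rounds.** We have
$$\tau=\lceil\rho\rceil\lceil800/\varepsilon^2\rceil+\sum_{r\in\mathcal R}K_r\lceil100r/\varepsilon^2\rceil .$$
Lemma 5 and $K_r\le2d$ give $\mathbb EK_r\le2\kappa_r+2$. Since $\sum_{r\in\mathcal R}r\le2\log_2d$, the first bound of the theorem follows. The second follows from Theorem 1 and $|\mathcal R|\le\log_2\log_2d$.

**Oracle calls.** We use two facts about rational polytopes whose vertices have polynomial encoding length (Grötschel et al., 1988, Chapter 6). First, exact linear optimization, with a vertex as output, and exact separation are equivalent in oracle-polynomial time. Second, either oracle allows a rational point of the polytope to be written as a convex combination of at most $d+1$ vertices in oracle-polynomial time.

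Our oracle therefore provides separation for $\mathcal P$, and hence for $K\mathcal P\cap[0,1]^d$. This lets us compute $\rho$, solve (1), and decompose $x/K$. Since $q\ge1/d$, the horizon $H$ is polynomial in $d$. Each $p_t$ is obtained by normalizing products of at most $H$ rationals of polynomial length, so it also has polynomial length. The total number of calls is $\operatorname{poly}(d)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The Action Sets

Let $m$ be a large integer. For $1\le k\le m$, set
$$r_k=2^{m+k},\qquad D=D_0=2^{6r_m},\qquad D_k=D\,2^{-6r_k}.$$
Thus $r_m=4^m$ and $D_m=1$. For $0\le k<m$, set $M_k=m2^{m-1-k}$, so that
$$M_kr_{k+1}=m4^m.\tag{8}$$

The arms are divided into *cells* of $D$ arms each. The cells are indexed by
$$v=(v_0,\dots,v_{m-1},v_m)\in\mathcal V=[M_0]\times\dots\times[M_{m-1}]\times[D^2].$$
The number of arms is $d_m=D|\mathcal V|$, which lies between $D^3$ and $D^4$. Until Section D.5 we take $d=d_m$.

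A *pattern* assigns a capacity to each cell. It allows every set of arms that respects these capacities.

- A **public pattern** consists of values $w_k\in[M_k]$ for $0\le k<m$ and a set $U$ of at most $D$ cells. Cells in $U$ have capacity $D$. Any other cell $v$ has capacity $\max\{D_k:0\le k<m,\ v_k=w_k\}$, with $\max\emptyset=0$.
- Given a coloring $\pi:\mathcal V\to\{0,\dots,4m-1\}$, a **hidden pattern** consists of an integer $i\in\{0,\dots,5m-2\}$ and sets $J_k\subseteq[M_k]$ of size $m$ for $0\le k<m$. Cell $v$ has capacity $D_k$ if $k=i-\pi(v)$ lies in $\{0,\dots,m-1\}$ and $v_k\in J_k$. Otherwise it has capacity $0$.

Let $\mathcal A_0$ consist of the sets allowed by a public pattern. Let $\mathcal A_\pi\supseteq\mathcal A_0$ consist of the sets allowed by a public or a hidden pattern. Both contain all singletons and are closed under subsets.

### D.2 Identification with Hidden Actions

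**Lemma 6.** *For large $m$ and every coloring $\pi$, we have $T_{\rm pac}(\mathcal A_\pi,\varepsilon)\le Cm4^m/\varepsilon^2$.*

*Proof.* Let $\bar u=\lceil\varepsilon^{-2}\rceil$. Each cell $v$ starts with the set $L_0(v)$ of all its arms and undergoes passes $k=0,\dots,m-1$. Pass $k$ does three things:

- It observes every arm of $L_k(v)$ exactly $200r_{k+1}\bar u$ times.
- It keeps as $L_{k+1}(v)$ the $D_{k+1}$ arms with the largest empirical means in this pass.
- It marks a uniformly random arm of $L_{k+1}(v)$ as a *candidate*.

*Schedule.* Use epochs $i=0,\dots,5m-2$, each of $200\cdot4^m\bar u$ rounds. Cell $v$ undergoes pass $k$ in epoch $\pi(v)+k$.

For each $k$, divide the epoch into $M_k/m$ equal slots, and let $J_k$ run through a partition of $[M_k]$ into sets of size $m$. By (8), each slot has $200r_{k+1}\bar u$ rounds. Since $|L_k(v)|=D_k$, the hidden patterns with index $i$ carry out all passes due in epoch $i$ simultaneously.

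Each cell ends with at most $m\le D_{m-1}$ candidates. In a final sweep, let $w_{m-1}$ run through its $M_{m-1}=m$ values, and observe every candidate $\lceil32\ln(100d)/\varepsilon^2\rceil$ times. Output the candidate with the largest empirical mean in this sweep. Since $\ln d=O(4^m)$, the total number of rounds is $O(m4^m/\varepsilon^2)$.

*Correctness.* Let $a^*$ be a best arm, with mean $\mu^*$ and cell $v^*$. Call an arm *bad* if its mean is below $\mu^*-\varepsilon/2$. Call it *high* in a pass if its empirical mean there is at least $\mu^*-\varepsilon/4$. Put $\eta_k=e^{-200r_{k+1}/32}$.

In pass $k$, the arm $a^*$, if present, fails to be high with probability at most $\eta_k$. Each bad arm present is high with probability at most $\eta_k$. Hence the candidate marked in cell $v^*$ is both bad and high with probability at most $D\eta_k/D_{k+1}$. The sum of these failure probabilities is
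$$\sum_k(1+2^{6r_{k+1}})\eta_k\le2\sum_ke^{-2r_{k+1}}<0.01 .$$

Suppose none of these failures occurs. If $a^*$ survives every pass, it is a candidate because $D_m=1$. If it is removed in pass $k$, then every arm of $L_{k+1}(v^*)$ is high, so the candidate of that pass is not bad. In both cases some candidate has mean at least $\mu^*-\varepsilon/2$.

With probability at least $0.98$, all estimates in the final sweep have error less than $\varepsilon/4$. The output then has mean greater than $\mu^*-\varepsilon$. ∎

### D.3 Search without Hidden Actions

Put $u=\lfloor\varepsilon^{-2}\rfloor\ge1/(2\varepsilon^2)$ and
$$n_0=0,\qquad n_k=r_ku\ \ (1\le k\le m),\qquad \Delta=\frac{m4^mu}{256},\qquad n=\frac{m\Delta}2 .$$

Consider a sequence of public patterns $(w(t),U(t))$. We define the *progress* $\ell_v(t)$ of a cell recursively, starting from $\ell_v(0)=0$. Round $t$ is *regular* for $v$ if
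$$v_k=w_k(t)\quad\text{and}\quad\ell_v(t-1)\ge n_k\qquad\text{for some }0\le k<m.$$
The progress $\ell_v(t)$ is the number of regular rounds for $v$ up to round $t$. Thus resource $k$ counts only after the cell has reached progress $n_k$.

**Lemma 7.** *For every sequence of $n$ public patterns, at most a fraction $1/32$ of the cells have $\ell_v(n)\ge n_m$.*

*Proof.* Extend the sequence forever, with $w_0$ cycling through $[M_0]$. Let $v$ be uniform in $\mathcal V$, and let $\sigma_k$ be the first time at which $\ell_v$ equals $n_k$. These times are finite and $\sigma_0=0$. The time $\sigma_k$ depends only on $v_0,\dots,v_{k-1}$.

Call $k\in\{1,\dots,m\}$ *fast* if $\sigma_k-\sigma_j\le(k-j)\Delta$ for every $0\le j<k$, and *slow* otherwise. Each of the $n_k$ regular rounds $t\le\sigma_k$ satisfies $w_j(t)=v_j$ and $t>\sigma_j$ for some $j<k$. So if $k$ is fast,
$$n_k\le\sum_{j<k}\#\{t\in(\sigma_j,\sigma_j+(k-j)\Delta]:w_j(t)=v_j\}.$$
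The coordinate $v_j$ is uniform and independent of $\sigma_j$. Markov's inequality and (8) therefore give
$$\mathbb P(k\text{ is fast})\le\sum_{j<k}\frac{(k-j)\Delta}{M_jn_k}=\frac1{256}\sum_{j<k}(k-j)2^{j+1-k}\le\frac1{64}.$$
Hence, with probability at least $31/32$, more than $m/2$ indices are slow.

In that case take the largest slow index $k$, and choose $j<k$ with $\sigma_k-\sigma_j>(k-j)\Delta$. Repeat with the largest slow index not exceeding $j$, and so on. The resulting intervals $(j,k]$ are disjoint and contain every slow index. Summing over them gives $\sigma_m>m\Delta/2=n$. ∎

A strategy may also apply resource $k$ to a cell before its progress reaches $n_k$. The next proof shows that such observations almost always miss the target.

**Lemma 8.** *For large $m$, a strategy playing at most $n$ actions from $\mathcal A_0$ finds a uniformly random target with probability at most $0.1$.*

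*Proof.* Pad the run to $n$ rounds with empty actions, and fix a public pattern allowing each action. Write $\operatorname{avg}_a$ for the uniform average over arms. If each event $F_a$ is $(a,2n_k)$-determined, then (2) and Cauchy–Schwarz give
$$\operatorname{avg}_a\mathbb P_a(F_a)\le e^{r_k}\big(\operatorname{avg}_a\mathbb P_0(F_a)\big)^{1/2}.\tag{9}$$

Let $a$ be an arm of cell $v$. An observation of $a$ in round $t$ is *irregular* if that round is not regular for $v$. Its *type* is $m$ if $v\in U(t)$. Otherwise its type is the least $k$ with $v_k=w_k(t)$. In the latter case $\ell_v(t-1)<n_k$, so $1\le k<m$, and the cell has capacity $D_k$.

Call $a$ *quiet* as long as $\ell_v<n_m$ and $a$ has had fewer than $n_1$ irregular observations. If the target is found, then one of the following three events occurs.

*(i) The target stops being quiet by reaching $n_1$ irregular observations.* Let $F_{a,t,k}$ be the event that $a$ is quiet before round $t$ and has an irregular observation of type $k$ in round $t$. On this event, $a$ was observed at most $\ell_v(t-1)+n_1\le2n_k$ times before round $t$. So the event is $(a,2n_k)$-determined.

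On any run, $F_{a,t,k}$ holds for at most a fraction $2^{-6r_k}$ of the arms. For $k<m$ this follows from the capacity $D_k$. For $k=m$ it follows from $|U(t)|/|\mathcal V|\le1/D$. By (9),
$$\operatorname{avg}_a\mathbb P_a(F_{a,t,k})\le(e/8)^{r_k}\le2^{-r_k}.$$
Event (i) requires $n_1$ of these events to hold for the target. By Markov's inequality its probability is at most
$$\frac n{n_1}\sum_{k=1}^m2^{-r_k}\le m^22^m2^{-r_1}.$$

*(ii) The target stops being quiet because its cell reaches progress $n_m$.* For target $a$ in cell $v$, this event is $(a,2n_m)$-determined and implies $\ell_v(n)\ge n_m$. Let $Z_v$ be the average of $Z_a^{(2n_m)}$ over the $D$ arms of cell $v$. By independence,
$$\mathbb E_0|Z_v-1|\le\big(e^{2r_m}/D\big)^{1/2}\le2^{-r_m}.$$
By (2) and Lemma 7, which holds on every run, the probability of (ii) is at most
$$\frac1{|\mathcal V|}\sum_v\mathbb E_0\big[Z_v\mathbf 1\{\ell_v(n)\ge n_m\}\big]\le\frac1{32}+2^{-r_m}.$$

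*(iii) The target is still quiet after round $n$ and is output.* For target $a$, this event is $(a,2n_m)$-determined. On any run it holds for at most one arm. By (9), its probability is at most $e^{r_m}d^{-1/2}\le2^{-r_m}$.

The three bounds sum to $1/32+o(1)$ as $m\to\infty$, uniformly in $\varepsilon$. ∎

### D.4 Hiding the Coloring

**Lemma 9.** *Let the colors $\pi(v)$ be independent and uniform. For large $m$ and every fixed $y\in\mathbb R^d$,*
$$\mathbb P_\pi\Big(\max_{A\in\mathcal A_\pi}y(A)>\max_{A\in\mathcal A_0}y(A)\Big)\le2^{-0.9D}.$$

*Proof.* Both families are closed under subsets, so we may assume $y\ge0$. Write $\mathrm{OPT}_0$ for the maximum over $\mathcal A_0$. Let $g_k(v)$ be the sum of the $D_k$ largest weights in cell $v$. Let $U$ consist of $D$ cells with the largest values of $g_0$, and put $\beta=\min_{v\in U}g_0(v)$. If $\beta=0$, one public action collects all the weight and the claim is trivial. Assume $\beta>0$.

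Fix the parameters $(i,J_0,\dots,J_{m-1})$ of a hidden pattern. Its best action has value $V=\sum_vV_v$, where $V_v=g_k(v)$ if $\pi(v)=i-k$ and $v_k\in J_k$ for some $0\le k<m$, and $V_v=0$ otherwise. The variables $V_v$ are independent. Each lies in $[0,g_0(v)]$ and vanishes with probability at least $3/4$.

For comparison, draw $w_k$ uniformly from $J_k$, independently over $k$, and consider the public pattern $(w,U)$. A cell $v\notin U$ contributes $Y_v=\max\{g_k(v):v_k=w_k\}$ to its best value.

For $z\ge0$, let $h\le m$ be the number of indices $k$ with $v_k\in J_k$ and $g_k(v)>z$. Then
$$\mathbb P(V_v>z)\le\frac h{4m},\qquad \mathbb P(Y_v>z)=1-(1-1/m)^h\ge\frac h{2m}.$$
Integrating over $z$ gives $\mathbb EY_v\ge2\,\mathbb EV_v$. Therefore
$$\mathrm{OPT}_0\ge\sum_{v\in U}g_0(v)+2\sum_{v\notin U}\mathbb EV_v.\tag{10}$$

For $v\in U$ we have $g_0(v)\ge\beta$, so
$$\mathbb Ee^{(V_v-g_0(v))/\beta}\le\frac14+\frac3{4e}<0.53 .$$
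For $v\notin U$ we have $V_v\le\beta$. The inequality $e^z\le1+2z$ on $[0,1]$ then gives $\mathbb Ee^{V_v/\beta}\le e^{2\mathbb EV_v/\beta}$. Together with (10), these bounds yield
$$\mathbb P(V>\mathrm{OPT}_0)\le\mathbb Ee^{(V-\mathrm{OPT}_0)/\beta}\le0.53^D.$$

There are at most $5m\prod_kM_k^m\le5m2^{2m^3}$ choices of the parameters. Since $0.53<2^{-0.91}$ and $D=2^{6\cdot4^m}$, a union bound finishes the proof. ∎

### D.5 Conclusion of the Proof

Given a large $d$, take the largest $m$ with $d_m\le d$. Then $d<d_{m+1}\le D^{16}$. Consequently $m=\Theta(\ln\ln d)$, $\ln d=O(4^m)$ and $Q\le2^{D/2}$.

Allow any subset of the $d-d_m$ extra arms to be added to any action. The lemmas remain valid:

- In Lemma 6, treat the extra arms as candidates in the final sweep.
- In Lemma 8, draw the target from the original arms, so that the extra samples are independent noise.
- In Lemma 9, the extra arms add the same amount to both maxima.

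Fix an oracle $O_0$ for $\mathcal A_0$. Define an oracle $O_\pi$ for $\mathcal A_\pi$ that returns $O_0(y)$ whenever this action is optimal in $\mathcal A_\pi$, and any maximizer otherwise.

**Part (a).** Run the strategy with $O_0$ and a uniform target among the original arms. It plays only actions of $\mathcal A_0$ and succeeds with probability at least $0.9$. By Lemma 8, it succeeds within $n$ rounds with probability at most $0.1$. Hence $\mathbb P(\tau>n)\ge0.8$.

Draw $\pi$ independently of this run. Condition on the run and apply Lemma 9 to each of its queries. The oracles $O_0$ and $O_\pi$ agree on all of them, except with probability
$$Q\,2^{-0.9D}\le2^{-0.4D}\le0.1 .$$
When they agree, the run with $O_\pi$ and the same tapes and seed is identical. So there are a coloring $\pi$ and a target for which the run with $O_\pi$ has $\mathbb P(\tau>n)\ge0.7$. For this instance, Lemma 6 gives
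$$\mathbb E[\tau]\ge0.7n\ge\frac{0.7\,m^24^m}{1024\,\varepsilon^2}\ge c\ln\ln d\cdot T_{\rm pac}(\mathcal A_\pi,\varepsilon).$$

**Part (b).** Let $T$ denote either sample complexity. Lemma 8 gives $T(\mathcal A_0,\varepsilon)\ge n/4$, while Lemma 6 gives $T(\mathcal A_\pi,\varepsilon)\le Cm4^m/\varepsilon^2$ for every $\pi$.

Couple the runs of the procedure with $O_0$ and $O_\pi$ as above. With probability at least $1-\frac13-\frac13-0.1>0$, both runs are correct and return the same interval $[L,RL]$. Hence, for some $\pi$,
$$R\ge\frac{T(\mathcal A_0,\varepsilon)}{T(\mathcal A_\pi,\varepsilon)}\ge c\ln\ln d .\qquad∎$$
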